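# File Updates Under Random Insertions and Deletions: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random file over an alphabet of size $q\ge 2$ is edited from left to right. Each step independently inserts a uniform symbol with probability $\epsilon$, deletes a symbol with probability $\delta$, or keeps a symbol. Wang, Cadambe, Jaggi, Schwartz and Médard proved a lower bound, for small $\epsilon$ and $\delta$, on the rate needed to describe the new file to a decoder that holds the old one. We give a short, self-contained proof of their theorem. A known chain-rule recursion reduces the problem to the uncertainty of the first edit operation. We bound this uncertainty using one string comparison and the symmetry between insertions and deletions. For $\epsilon+\delta\le 1/4$, the error term is explicit and does not depend on $q$.

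## I. Introduction

When a server stores an old copy of a file, a client can bring it up to date by listing the edits. Such a list says more than is necessary. For example, the server has no use for knowing which symbol of a run was deleted. To prove a lower bound on the cost of an update, one must show that not too much of the list is superfluous.

### A. Our work/contributions

Wang, Cadambe, Jaggi, Schwartz and Médard [1] studied this question for an i.i.d. uniform file under i.i.d. insertions and deletions. They call this model the RPES-LtRRID process, and we recall it in Section II. Write $\mu=\max(\epsilon,\delta)$ and

$$C_q=\sum_{l\ge1}q^{-(l-1)}\Big(1-\frac1q\Big)^2\, l\log l .$$

Their main theorem [1, Theorem 8] states that the optimal rate $R^*_{\epsilon,\delta}$ is the conditional entropy rate of the new file given the old one, and that for each $\tau>0$, as $\mu\to0$,

$$R^*_{\epsilon,\delta}\ \ge\ H(\delta)+H(\epsilon)+\epsilon\log q-(\epsilon+\delta)C_q-56\mu^{2-\tau}+O(\mu^2). \tag{1}$$

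Theorem 6 below proves both assertions for every $q\ge2$. When $\epsilon+\delta\le1/4$, it replaces the last two terms of (1) by $-4H\big(8(\epsilon+\delta)^2\big)$. The proof uses only textbook properties of entropy [7]. We do not treat the worst-case model or the efficient algorithms of [1].

### B. Related work

Table 1 lists the closest results. A journal version of [1] appeared as [2]; our comparisons and numbering refer to [1].

| Ref. | Alphabet | Edits | Main device |
|---|---|---|---|
| [3] | binary | i.i.d. deletions | modified deletion process, matching of runs |
| [4] | binary | Markov deletions | first-step recursion, typical patterns in a window of logarithmic length |
| [1] | any finite | i.i.d. insertions and deletions | modified edit process, tree of alignments |
| This work | any finite | i.i.d. insertions and deletions | first-step recursion, one string comparison, symmetry |

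*Table 1: Proofs of first-order estimates for small edit probabilities.*

Kanoria and Montanari [3] obtained the case $q=2$, $\epsilon=0$ of (1), with a matching upper bound. They discard deletions that lie close together and then match the runs of the two files. The proof in [1] extends this method to insertions, for which the matching becomes ambiguous. It builds a tree of candidate alignments and bounds its entropy through four cases and an induction. It then compares the modified process with the true one. The present proof needs none of these steps.

Closest in method is the work of Ma, Ramchandran and Tse [4] on binary files with bursty deletions. Our Lemma 2 is their recursion and monotonicity argument [4, Lemmas 2 and 4], adapted to allow insertions. The same entropy increment is used in [6] to bound the capacity of the deletion channel. The expression of the constant as $\mathbb E[LH(1/L)]$, with $L$ the length of the first run, also comes from [4, Section IV-B]. The symmetric description of the two files is that of a pair hidden Markov model [8], and a related symmetric model appears in [5].

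What we add is the estimate in Lemmas 3–5. It consists of a test whose window is determined by the old file, a concavity bound that avoids computing any posterior distribution, and the reduction of insertions to deletions.

## II. Model

### A. Notational Convention

The alphabet $\mathcal A$ has size $q\ge2$. We assume $\epsilon,\delta\ge0$ and put

$$p=\epsilon+\delta<1,\qquad d=\frac{\delta}{1-\epsilon}.$$

Logarithms are to base 2. For a number $x\in[0,1]$, $H(x)$ is the binary entropy. By concavity, $H(x)/x$ is nonincreasing, so $H(x)\ge2x$ for $x\le1/2$. Also $H(x)\le x\log(e/x)$.

The length of a word $V$ is $|V|$. A random word of mean length $m$ over $k$ letters satisfies

$$H(V)\le m\log k+H(|V|)\le m\log k+\log\big(e(m+1)\big), \tag{2}$$

because the geometric law maximizes entropy on $\{0,1,\dots\}$ for a given mean.

### B. Edit Process

Let $O_1,O_2,\dots$ be i.i.d. operations. Each is an insertion $\iota$, a deletion $\Delta$ or a no-operation $\eta$, with probabilities $\epsilon$, $\delta$ and $1-p$. An *edit* is an operation other than $\eta$. Attach to each step $t$ an independent uniform symbol $S_t\in\mathcal A$.

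- The *old sequence* $\mathbf X=X_1X_2\cdots$ lists the symbols $S_t$ with $O_t\ne\iota$.
- The *new sequence* $\mathbf Y=Y_1Y_2\cdots$ lists the symbols $S_t$ with $O_t\ne\Delta$.
- For $n\ge0$, let $\sigma_n$ be the step of the $(n+1)$st non-insertion. The *files* $\mathbf X^{(n)}=X_1\cdots X_n$ and $\mathbf Y^{(n)}$ are the parts of $\mathbf X$ and $\mathbf Y$ produced before step $\sigma_n$.

The pair $(\mathbf X^{(n)},\mathbf Y^{(n)})$ is the RPES-LtRRID model of [1], which permits insertions before the first symbol and after the last. We use three properties of the construction.

**(P1) Independence.** The sequence $\mathbf X$ is i.i.d. uniform and independent of the operations and the inserted symbols. Given $\mathbf X$, each $X_i$ is deleted with probability $d$.

**(P2) Symmetry.** Exchanging $\iota$ with $\Delta$ exchanges $\mathbf X$ with $\mathbf Y$, and $\epsilon$ with $\delta$.

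**(P3) Renewal.** The steps from $\sigma_n$ onward are independent of the steps before $\sigma_n$. Whatever the earlier steps are, the later ones form an i.i.d. sequence conditioned to begin with a non-insertion.

Put $h_n=H(\mathbf Y^{(n)}\mid\mathbf X^{(n)})$. We have $|\mathbf Y^{(n)}|<\sigma_n$, and $\sigma_n$ is a sum of $n+1$ i.i.d. geometric variables. Hence

$$\mathbb E\,|\mathbf Y^{(n)}|^2\le c^2(n+1)^2 \tag{3}$$

for some $c=c(\epsilon)$. In particular, $h_n$ is finite by (2).

### C. Communication Model

The encoder sees both files and sends a binary word $W$. The decoder estimates $\mathbf Y^{(n)}$ from $W$ and $\mathbf X^{(n)}$. A rate $R$ is *achievable* if, for every $P_e>0$ and all large $n$, some code has $\mathbb E|W|\le nR$ and error probability at most $P_e$. The infimum of the achievable rates is $R^*_{\epsilon,\delta}$.

## III. Lower Bound

### A. Proof Roadmap

Lemmas 1 and 2 reduce the theorem to an upper bound on

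$$s=H(O_1\mid\mathbf X,\mathbf Y),$$

the uncertainty of the first operation given both sequences. Lemma 3 gives a test for whether the first run of $\mathbf X$ lost a symbol. Lemma 4 uses it to bound the uncertainty about whether $X_1$ was deleted. By symmetry, this also bounds the uncertainty about whether $Y_1$ was inserted. Lemma 5 combines the two into a bound on $s$.

### B. Proof Details

**Lemma 1 (Optimal rate).** *If $h_n/n$ converges, its limit is $R^*_{\epsilon,\delta}$.*

*Proof:* A Shannon code for the conditional law of $\mathbf Y^{(n)}$ given $\mathbf X^{(n)}$ makes no errors and has mean length at most $h_n+1$. So every rate above the limit is achievable.

Conversely, take a code with $\mathbb E|W|\le nR$ and error probability at most $P_e$. Let $B$ be the indicator of an error. Let $V$ equal $\mathbf Y^{(n)}$ if $B=1$, and the empty word otherwise. By Cauchy–Schwarz and (3), $\mathbb E|V|\le c(n+1)\sqrt{P_e}$. Since $(\mathbf X^{(n)},W,B,V)$ determines $\mathbf Y^{(n)}$, inequality (2) gives

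$$h_n\le H(W)+1+H(V)\le nR+c(n+1)\sqrt{P_e}\,\log q+O(\log n).$$

Divide by $n$, let $n\to\infty$, and then let $P_e\to0$. $\square$

**Lemma 2 (First step).** *The sequence $h_n/n$ converges, and for every $n\ge1$,*

$$\frac{h_n}{n}\ \ge\ H(d)+\frac{H(\epsilon)+\epsilon\log q-s}{1-\epsilon}.$$

*Proof:* Let $E_1$ consist of $O_1$ and, if $O_1=\iota$, the inserted symbol. It is independent of $\mathbf X^{(n)}$, and

$$H(E_1)=H(\epsilon)+(1-\epsilon)H(d)+\epsilon\log q .$$

For $n\ge1$, put $s_n=H(O_1\mid\mathbf X^{(n)},\mathbf Y^{(n)})$. A symbol inserted at step 1 is the first symbol of $\mathbf Y^{(n)}$, so $s_n$ also equals $H(E_1\mid\mathbf X^{(n)},\mathbf Y^{(n)})$.

Given $E_1$ and $\mathbf X^{(n)}$, the output of step 1 is known. The remaining steps are an independent copy of the model. That copy has length $n$ after an insertion, and length $n-1$ otherwise. Thus

$$H(\mathbf Y^{(n)}\mid\mathbf X^{(n)},E_1)=\epsilon h_n+(1-\epsilon)h_{n-1}.$$

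Expanding $I(E_1;\mathbf Y^{(n)}\mid\mathbf X^{(n)})$ in both orders now gives

$$(1-\epsilon)(h_n-h_{n-1})=H(E_1)-s_n. \tag{4}$$

By (P3), both $(\mathbf X^{(n+1)},\mathbf Y^{(n+1)})$ and $(\mathbf X,\mathbf Y)$ arise from $(\mathbf X^{(n)},\mathbf Y^{(n)})$ by appending a pair of strings independent of $(O_1,\mathbf X^{(n)},\mathbf Y^{(n)})$. By data processing, $s_n\le s_{n+1}$ and $s_n\le s$.

Hence $s_n$ converges. By (4), so does $h_n-h_{n-1}$, and therefore so does $h_n/n$. Summing (4) and using $s_n\le s$ and $h_0\ge0$ proves the inequality. $\square$

We now define the test. Put

$$L=\min\{i\ge1:X_{i+1}\ne X_i\},\qquad M=\min\{i>L:X_{i+1}\ne X_{i-1}\}.$$

Thus $L$ is the length of the first run of $\mathbf X$. Each comparison involves a fresh uniform symbol $X_{i+1}$. So $L$ and $M-L$ are independent geometric variables on $\{1,2,\dots\}$, with success probability $r=1-1/q\ge1/2$. Define

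$$G=\mathbf 1\{\text{at least one of }X_1,\dots,X_L\text{ is deleted}\},$$

$$T=\mathbf 1\{Y_1\cdots Y_M=X_2\cdots X_{M+1}\}.$$

The bit $T$ is a function of $(\mathbf X,\mathbf Y)$, and it is our guess for $G$.

For example, if $\mathbf X=001011\cdots$, then $L=2$ and $M=5$. Deleting either leading 0 gives $01011\cdots$, which passes the test. Inserting a 1 between the leading zeros gives $01010\cdots$. This imitates the deletion for four symbols, but fails at position $M$.

**Lemma 3 (The test).** $\Pr(T\ne G)\le8p^2$.

*Proof:* We claim that $T=G$ unless there are edits at two steps $t<u$ with $t\le L$ and $u\le M+1$. If there is no such pair, one of the following holds.

- *Steps $1,\dots,L$ contain no edit.* Then $G=0$. Also $Y_L=X_L\ne X_{L+1}$, so $T=0$.
- *The only edit in steps $1,\dots,M+1$ is a deletion at $t\le L$.* Then $G=1$. Since $X_1=\dots=X_t$, removing $X_t$ has the same effect as removing $X_1$, so $T=1$.
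- *The only edit in steps $1,\dots,M+1$ is an insertion at $t\le L$.* These steps keep $X_1,\dots,X_M$, so $G=0$. Since $t<M$, we have $Y_M=X_{M-1}\ne X_{M+1}$, so $T=0$.

This proves the claim. By (P1), given $\mathbf X$, any two specified steps are both edits with probability $p^2$. A union bound over the pairs $(t,u)$ gives

$$\Pr(T\ne G)\le p^2\,\mathbb E\Big[\frac{L(L+1)}2+L(M-L)\Big]=p^2\Big(\frac1{r^2}+\frac1{r^2}\Big)\le8p^2. \qquad\square$$

Let $D$ be the indicator that $X_1$ is deleted.

**Lemma 4.** *We have $C_q=\mathbb E[LH(1/L)]\le2$. If $p\le1/4$, then*

$$H(D\mid\mathbf X,\mathbf Y)\le d\,C_q+H(8p^2).$$

*Proof:* Since $lH(1/l)=l\log l-(l-1)\log(l-1)$ and $\Pr(L=l)=rq^{-(l-1)}$, shifting the summation index gives

$$\mathbb E[LH(1/L)]=\sum_{l\ge1}r\big(q^{-(l-1)}-q^{-l}\big)\,l\log l=C_q .$$

In particular, $C_q\le\mathbb E L\le2$.

For the entropy bound we may assume $d>0$. As $T$ and $L$ are functions of $(\mathbf X,\mathbf Y)$, the chain rule gives

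$$H(D\mid\mathbf X,\mathbf Y)\le H(G\mid T)+H(D\mid G,L).$$

The first term is at most $H(8p^2)$, by Fano's inequality, Lemma 3 and $8p^2\le1/2$.

For the second term, put $\pi_l=\Pr(G=1\mid L=l)$. We have $D\le G$, and $\Pr(D=1\mid L=l)=d$ by (P1). Together with a union bound, this gives $d\le\pi_l\le ld$. Since $H(x)/x$ is nonincreasing,

$$H(D\mid G,L=l)=\pi_l\,H(d/\pi_l)\le d\,l\,H(1/l).$$

Averaging over $l$ gives $H(D\mid G,L)\le d\,C_q$. $\square$

**Lemma 5.** *If $p\le1/4$, then*

$$s\le\frac{p}{1-p}\,C_q+2H(8p^2)+p^2 .$$

*Proof:* Let $J$ be the indicator that $Y_1$ is an inserted symbol. By (P2) and Lemma 4,

$$H(J\mid\mathbf X,\mathbf Y)\le\frac{\epsilon}{1-\delta}\,C_q+H(8p^2).$$

The values $(D,J)=(0,0),(1,0),(0,1)$ force $O_1=\eta,\Delta,\iota$ respectively. The value $(1,1)$ requires both $O_1$ and $O_2$ to be edits. It therefore has probability at most $p^2$, and leaves two choices for $O_1$. Hence $H(O_1\mid D,J)\le p^2$. The lemma follows from

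$$s\le H(D\mid\mathbf X,\mathbf Y)+H(J\mid\mathbf X,\mathbf Y)+H(O_1\mid D,J)$$

and $\frac{\delta}{1-\epsilon}+\frac{\epsilon}{1-\delta}\le\frac p{1-p}$. $\square$

**Theorem 6.** *Consider the RPES-LtRRID process with $q\ge2$ and $p=\epsilon+\delta<1$.*

1. *The limit of $\frac1nH(\mathbf Y^{(n)}\mid\mathbf X^{(n)})$ exists and equals $R^*_{\epsilon,\delta}$.*

2. *If $p\le1/4$, then for every $n\ge1$,*
$$\frac1nH(\mathbf Y^{(n)}\mid\mathbf X^{(n)})\ \ge\ H(\delta)+H(\epsilon)+\epsilon\log q-pC_q-4H(8p^2).$$
*The same bound therefore holds for $R^*_{\epsilon,\delta}$.*

3. *For every $\tau>0$ there is a constant $K_\tau$, depending only on $\tau$, such that whenever $0<\mu=\max(\epsilon,\delta)\le1/8$,*
$$R^*_{\epsilon,\delta}\ \ge\ H(\delta)+H(\epsilon)+\epsilon\log q-pC_q-56\mu^{2-\tau}-K_\tau\mu^2 .$$
*In particular, (1) holds.*

*Proof:* Part 1 follows from Lemmas 1 and 2.

For part 2, we have $\delta\le d\le1/2$, so Lemma 2 gives

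$$\frac{h_n}n\ge H(\delta)+H(\epsilon)+\epsilon\log q-\frac{s}{1-p}.$$

The last term satisfies

$$
\begin{aligned}
\frac s{1-p}
&\overset{(a)}\le\frac{pC_q}{(1-p)^2}+\frac83H(8p^2)+\frac43p^2\\
&\overset{(b)}\le pC_q+\frac83H(8p^2)+\frac{28}3p^2\\
&\overset{(c)}\le pC_q+4H(8p^2).
\end{aligned}
$$

Step (a) is Lemma 5 with $1-p\ge3/4$. Step (b) uses $C_q\le2$ and the inequality $(1-p)^{-2}\le1+4p$, valid for $p\le1/4$. Step (c) uses $H(8p^2)\ge16p^2$.

For part 3, we have $p\le2\mu\le1/4$, so

$$4H(8p^2)\le4H(32\mu^2)\le128\mu^2\log\frac{e}{32\mu^2}\le256\mu^2\log\frac1\mu .$$

The function $256\log(1/x)-56x^{-\tau}$ is bounded above on $(0,1]$. Take $K_\tau$ to be any upper bound for it. $\square$

*Remark:* As in [1], the constant in the $O(\mu^2)$ term depends on $\tau$, because a logarithm is bounded by a power. Once $\mu$ is small enough in terms of $\tau$, the term $K_\tau\mu^2$ can be dropped. The condition $\mu\le1/8$ loses nothing in (1). For $\mu>1/8$, the positive terms are at most $64(2+\log q)\mu^2$, so for a fixed alphabet (1) follows from $R^*_{\epsilon,\delta}\ge0$.

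## References

[1] Q. Wang, V. Cadambe, S. Jaggi, M. Schwartz and M. Médard, "File updates under random/arbitrary insertions and deletions," arXiv:1502.07830, 2015.

[2] Q. Wang, S. Jaggi, M. Médard, V. R. Cadambe and M. Schwartz, "File updates under random/arbitrary insertions and deletions," *IEEE Trans. Inf. Theory*, vol. 63, no. 10, 2017.

[3] Y. Kanoria and A. Montanari, "On the deletion channel with small deletion probability," in *Proc. IEEE ISIT*, 2010, pp. 1002–1006; arXiv:0912.5176.

[4] N. Ma, K. Ramchandran and D. Tse, "Efficient file synchronization: a distributed source coding approach," in *Proc. IEEE ISIT*, 2011; arXiv:1102.3669.

[5] N. Ma, K. Ramchandran and D. Tse, "A compression algorithm using mis-aligned side-information," in *Proc. IEEE ISIT*, 2012; arXiv:1202.0865.

[6] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351, 2026.

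[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[8] R. Durbin, S. Eddy, A. Krogh and G. Mitchison, *Biological Sequence Analysis*, Ch. 4. Cambridge University Press, 1998.
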